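\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\So}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Om}{\mathcal{O}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Universal Actuator Design for the Kuramoto--Sivashinsky, Burgers and Navier--Stokes Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system driven by a force $b(x)u(t)$ has one scalar input, but the shape $b$ can be designed. An explicit shape with values $\pm1$ is constructed on an interval. With it, the clamped Kuramoto--Sivashinsky equation, for every anti-diffusion parameter, and the viscous Burgers equation with Dirichlet conditions are globally exactly controllable to trajectories in any positive time. The input is bounded independently of the initial condition. Also, a single open-loop input brings all initial conditions close to any given target. For the Navier--Stokes equations with no-slip walls, in any bounded domain of dimension two or three, there is a square-integrable shape that gives approximate controllability in any positive time from every initial velocity in the usual solenoidal $H^1_0$ space. No smoothness of the shapes is obtained, and the control cost is not estimated.
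\end{abstract}

\section{Introduction}
In a distributed parameter system the designer often chooses the spatial shape of an actuator as well as its input. For linear systems this choice is well understood \cite{morris,ptz,tz}. Its limits are also known: if the generator has two independent eigenfunctions for one eigenvalue, then no shape makes a self-adjoint system controllable with one input.

For nonlinear parabolic systems, Edalatzadeh and Morris \cite{em} proved that an optimal actuator and input exist, derived optimality conditions, and studied the worst initial condition. Their first example is the Kuramoto--Sivashinsky (KS) equation with one scalar input,
\begin{equation}\label{KS}
w_t+w_{xxxx}+\lambda w_{xx}+ww_x=b(x)u(t),\qquad w=w_x=0\ \text{ at }x=0,1.
\end{equation}
Newton and Morris \cite{nm} have since treated design against the worst initial condition. These works characterize the best actuator. They leave open how much it can do, which is the question addressed here.

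Global controllability with finitely many inputs goes back to Agrachev and Sarychev \cite{as}. Their method has been applied to the three-dimensional Navier--Stokes equations \cite{sh3}, the Burgers equation \cite{shb}, the KS equation \cite{gao} and other systems \cite{ghm}. Finite-dimensional localized forces are treated in \cite{nr,fdl}. These approaches use several shapes. Recent preprints obtain global controllability of the no-slip Navier--Stokes equations with a scalar control \cite{llwz,hlzz,walls}, but that control is a function of both space and time.

For the KS equation, local exact controllability to trajectories is known with boundary inputs \cite{cm}, and global stabilization is known with sufficiently many actuators \cite{ca}. For the Burgers equation, small-time global controllability to trajectories holds with three scalar inputs \cite{chap}, and small-time global null controllability holds with two \cite{mar1}. With one input and $b=1$, the system
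\begin{equation}\label{Bu}
w_t-w_{xx}+ww_x=b(x)u(t),\qquad w=0\ \text{ at }x=0,1,
\end{equation}
is not even locally null controllable in small time \cite{mar2}.

It is shown here that one input suffices if the shape is designed. Theorem \ref{main} gives an explicit $b:(0,1)\to\{-1,1\}$ that makes \eqref{KS}, for every $\lambda$, and \eqref{Bu} globally exactly controllable to trajectories in any time. Theorem \ref{ns} gives a shape in $L^2$ that makes the no-slip Navier--Stokes equations globally approximately controllable in any time. These appear to be the first small-time global results for these equations with a force of the form $b(x)u(t)$.

The effect is nonlinear. For $\lambda=10\pi^2$, the functions $\cos\pi x-\cos3\pi x$ and $3\sin\pi x-\sin3\pi x$ are eigenfunctions of the linearization of \eqref{KS} with the same growth rate $9\pi^4$. That linearization cannot be stabilized by any single actuator.

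The starting point is a pair of observations in \cite{em}: the solution map is weakly continuous, while the KS nonlinearity is not. Fine oscillations can therefore be added to a shape without changing much the effect of any input already chosen. A much faster input resolves these oscillations, and the nonlinearity turns them into a new mean force. One shape can store infinitely many forces in this way, and the input frequency selects among them.

Several tools are borrowed. Mean forces produced by fast inputs are central in \cite{as}. The category argument and the oscillatory perturbations come from convex integration \cite{nash,dls}, with concentrated profiles as in \cite{ms,luo}. Beauchard and Marbach \cite{bm} used frequency-dependent quadratic terms to obtain local controllability of specially constructed scalar-input parabolic systems. The alternation of control and dissipation is due to Lebeau and Robbiano \cite{lr}, and the background profile in Section VI to Nicolaenko, Scheurer and Temam \cite{nst}.

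Section II fixes notation, and Section III contains two perturbation estimates. Section IV gives conditions under which one actuator can replace a whole space of forces. The explicit shape is constructed in Section V. Section VI contains the global results for \eqref{KS} and \eqref{Bu}, and Section VII treats the Navier--Stokes equations.

\section{Notation and Definitions}
Let $\X$ be a real separable Hilbert space with norm $\|\cdot\|$. Let $\A$ be self-adjoint and positive definite on $\X$, with compact resolvent. Write $\X_s$, $s\in\R$, for the space with norm $\|\A^s\cdot\|$. Fix $\gamma\in(0,1)$, and set $\Y=\X_{-\gamma}$ and $\theta=(1-\gamma)/2$. The spectral theorem gives, for $t,\sigma>0$,
\begin{equation}\label{sg}
\begin{gathered}
\|e^{-t\A}\|_{\Y\to\X}\le Ct^{-\gamma},\qquad
\|e^{-(t+\sigma)\A}-e^{-t\A}\|_{\Y\to\X}\le C\sigma^\theta t^{-\gamma-\theta},\\
\|e^{-(t+\sigma)\A}-e^{-t\A}\|_{\X\to\X}\le\min(1,\sigma/t).
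\end{gathered}
\end{equation}
The norm of $C([0,\tau];\X)$ is written $\|\cdot\|_C$. The operator
\[
(\So g)(t)=\int_0^te^{-(t-s)\A}g(s)\,ds
\]
is bounded into $C([0,\tau];\X)$ from $L^1(0,\tau;\X)$, and also from $L^p(0,\tau;\Y)$ for $p>1/(1-\gamma)$.

For $b\in\Y$ and real $\omega\neq0$, define in the complexification of $\X$
\[
b_\omega=i\omega(i\omega+\A)^{-1}b.
\]
The map $b\mapsto b_\omega$ is continuous from $\Y$ to $\X$. If $b\in\X$, then $\|b_\omega\|\le\|b\|$, $\|\A b_\omega\|\le|\omega|\|b\|$, and $b_\omega\to b$ as $\omega\to\infty$.

A subset of a complete metric space is \emph{residual} if it contains a countable intersection of dense open sets. It is then dense, by Baire's theorem.

\section{Nonlinear Parabolic Systems}
Let $\N:\X\times\X\to\Y$ be bounded, bilinear and symmetric, and write $\N(w)=\N(w,w)$. Let $\Lo:\X\to\Y$ be bounded and linear. Consider
\begin{equation}\label{ivp}
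\dot w+\A w+\Lo w+\N(w)=g(t),\qquad w(0)=w_0,
\end{equation}
with $g\in L^\infty(0,\tau;\Y)+L^1(0,\tau;\X)$. The \emph{defect} of $y\in C([0,\tau];\X)$ is
\[
d=y-e^{-t\A}w_0-\So\big(g-\Lo y-\N(y)\big).
\]
A solution is a function with zero defect. It is unique when it exists, by the singular Gronwall inequality, and is denoted $w(t;w_0,g)$.

\begin{lemma}\label{stab}
There is $C_0$, depending only on $\A,\N,\gamma$, with the following property. Let $R\ge1$ and $\Gamma=2\exp(C_0R^{1/(1-\gamma)}\tau)$. Suppose that $\|\Lo\|\le R$, $\|y\|_C\le R$, and the defect of $y$ satisfies $\Gamma\|d\|_C\le1$. Then the solution $w$ exists on $[0,\tau]$, and $\|w-y\|_C\le\Gamma\|d\|_C$.
\end{lemma}
\begin{proof}
The equation for $z=w-y$ is $z=-d-\So(\Lo z+2\N(y,z)+\N(z))$. Use the norm $\sup_te^{-\mu t}\|z(t)\|$. On the set $\|z\|_C\le1$, the right side has Lipschitz constant at most $CR\int_0^\infty t^{-\gamma}e^{-\mu t}dt$. This is at most $1/2$ for $\mu=C_0R^{1/(1-\gamma)}$ and $C_0$ large. The weighted ball of radius $2\|d\|_C$ lies in that set and is mapped into itself. The contraction principle applies.
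\end{proof}

\begin{lemma}\label{osc}
Suppose that $h:[0,\tau]\to\Y$ satisfies
\begin{equation}\label{hol}
\|h(t)\|_\Y\le\Lambda,\qquad\|h(t+\sigma)-h(t)\|_\Y\le\Lambda(\sigma/t)^\theta\qquad(0<t<t+\sigma\le\tau).
\end{equation}
Then $\|\So(e^{i\omega t}h)\|_C\le C_\tau\Lambda\omega^{-\theta}$ for $\omega\ge1$. Moreover, every function $v=e^{-t\A}v_0+\So f$ satisfies \eqref{hol} in the norm of $\X$, with $\Lambda=C_\tau(\|v_0\|+\|f\|_{L^\infty(0,\tau;\Y)})$.
\end{lemma}
\begin{proof}
Fix $t$. Let $k(s)=e^{-(t-s)\A}h(s)$ on $(0,t)$, and $k=0$ elsewhere. With $\sigma=\pi/\omega$,
\[
2\int_\R e^{i\omega s}k(s)\,ds=\int_\R e^{i\omega s}\big(k(s)-k(s+\sigma)\big)\,ds.
\]
By \eqref{sg} and \eqref{hol}, the norm of the right side is at most
\[
C\Lambda\Big(\sigma^{1-\gamma}+\sigma^\theta\int_0^ts^{-\gamma-\theta}ds+\sigma^\theta\int_0^t(t-s)^{-\gamma}s^{-\theta}ds\Big).
\]
The first term accounts for the two end intervals. Since $\gamma+\theta<1$, the first claim follows. The second follows directly from \eqref{sg}.
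\end{proof}

\section{Universal Actuator Design}
\begin{definition}\label{univ}
A shape $b\in\Y$ \emph{reproduces} a force $g$ on $[0,\tau]$ if for all $R,\epsilon>0$ there is $u\in C_c^\infty(0,\tau)$ with the following property. Whenever $\|\Lo\|\le R$ and $w(\cdot;w_0,g)$ exists on $[0,\tau]$ with norm at most $R$, the solution $w(\cdot;w_0,ub)$ also exists on $[0,\tau]$, and
\[
\|w(\tau;w_0,ub)-w(\tau;w_0,g)\|\le\epsilon.
\]
Let $\F$ be a closed subspace of $\Y$. The shape is \emph{$\F$-universal} if it reproduces every $g\in C([0,\tau];\F)$, for every $\tau>0$. It is \emph{universal} if this holds with $\F=\Y$.
\end{definition}
The input in this definition does not depend on $w_0$ or $\Lo$. Universality can be tested on the function
\[
\M(b,\omega)=\N(\re b_\omega)+\N(\im b_\omega).
\]

\begin{theorem}\label{test}
Suppose that for every $g$ in a dense subset of $\F$ there are $\omega_n\to\infty$ and $\kappa_n>0$ such that
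\begin{equation}\label{crit}
\big\|\A^{-1}\big(\kappa_n\M(b,\omega_n)+g\big)\big\|\to0,\qquad\kappa_n\|b_{\omega_n}\|^2\le(\log\log\omega_n)^3.
\end{equation}
Then $b$ is $\F$-universal.
\end{theorem}
\begin{proof}
Two closure properties follow from Lemma \ref{stab}. First, suppose $b$ reproduces each $g_n$ and $\|\So(g_n-g)\|_C\to0$. Solutions with force $g$ and norm at most $R$ are uniformly approximated by solutions with force $g_n$ and norm at most $R+1$. Hence $b$ reproduces $g$.

Second, suppose $b$ reproduces two forces on consecutive intervals. An error $\epsilon_1$ at the junction changes the reference solution on the second interval by at most $C\epsilon_1$. Applying Definition \ref{univ} there with $R+1$ shows that $b$ reproduces the concatenation.

Every element of $C([0,\tau];\F)$ is a limit in $L^p(0,\tau;\Y)$, $p<\infty$, of concatenations of forces $\chi(t)^2g$. Here $g$ is in the given dense set, and $\chi$ is a smooth cutoff with values in $[0,1]$ and compact support in its interval. It therefore suffices to reproduce one such force, on an interval again called $[0,\tau]$.

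Drop the index $n$, and let $v=w(\cdot;w_0,-\chi^2\kappa\M(b,\omega))$. Integration by parts gives $\|\So(\chi^2f)\|_C\le C_\chi\|\A^{-1}f\|$ for $f\in\Y$. By \eqref{crit} and Lemma \ref{stab}, $v$ exists for large $n$ and tends to $w(\cdot;w_0,\chi^2g)$. The convergence is uniform over the data allowed in Definition \ref{univ}. Set
\[
u=\sqrt{2\kappa}\,\chi\,\omega\cos\omega t,\qquad y=\sqrt{2\kappa}\,\chi\,\im(e^{i\omega t}b_\omega).
\]
Since $(i\omega+\A)b_\omega=i\omega b$, the defect of $v+y$ for the force $ub$ is
\[
\So\Big(\sqrt{2\kappa}\,\dot\chi\,\im(e^{i\omega t}b_\omega)+\Lo y+2\N(v,y)+\N(y)-\chi^2\kappa\M(b,\omega)\Big).
\]
Writing $b_\omega=p_1+ip_2$,
\[
\N(y)-\chi^2\kappa\M(b,\omega)=\chi^2\kappa\big[(\N(p_2)-\N(p_1))\cos2\omega t+2\N(p_1,p_2)\sin2\omega t\big].
\]
Thus every term oscillates with frequency $\omega$ or $2\omega$. By \eqref{crit} and the second part of Lemma \ref{osc}, its amplitude satisfies \eqref{hol} with $\Lambda=\omega^{o(1)}$. The defect is therefore at most $\omega^{-\theta+o(1)}$.

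Also $\|v+y\|_C\le C(\log\log\omega)^{3/2}$, so the constant $\Gamma$ in Lemma \ref{stab} is $\omega^{o(1)}$. Hence $w(\cdot;w_0,ub)$ exists for large $n$, and its distance from $v+y$ tends to zero uniformly. Finally, $y(\tau)=0$.
\end{proof}

\begin{corollary}\label{ac}
If $b$ is universal, then for every $\Lo$, $\tau>0$ and $w_0\in\X$, the states $w(\tau;w_0,ub)$ attained with $u\in C_c^\infty(0,\tau)$ are dense in $\X$.
\end{corollary}
\begin{proof}
For $w_1\in\X_1$, the path $(1-t/\tau)e^{-t\A}w_0+(t/\tau)w_1$ solves \eqref{ivp} with a force in $C([0,\tau];\Y)$.
\end{proof}

The next theorem produces universal shapes from a failure of weak continuity.

\begin{theorem}\label{baire}
Let $\D\subset\X$ be nonempty, and let $K$ be its closure in $\Y$. Suppose that for every $b\in\D$, and every $g$ in a fixed dense subset of $\F$, there are $\kappa>0$ and $b^{(n)}\in\D$ such that
\begin{equation}\label{rich}
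b^{(n)}\to b\ \text{ in }\Y,\qquad\kappa\N(b^{(n)})\rightharpoonup-g\ \text{ in }\Y.
\end{equation}
Then the $\F$-universal shapes are residual in $K$.
\end{theorem}
\begin{proof}
For such a $g$ and an integer $k\ge3$, let $O(g,k)$ be the set of $b\in K$ for which some $\omega>k$ and $\kappa>0$ satisfy
\[
\|\A^{-1}(\kappa\M(b,\omega)+g)\|<1/k,\qquad\kappa\|b_\omega\|^2<(\log\log\omega)^3.
\]
This set is open, because $b\mapsto b_\omega$ is continuous from $\Y$ to $\X$.

Let $b\in\D$, and take $b^{(n)}$ from \eqref{rich}. Since $\A^{-1}:\Y\to\X$ is compact, $\|\A^{-1}(\kappa\N(b^{(n)})+g)\|<1/k$ for large $n$. For each such $n$, letting $\omega\to\infty$ shows that $b^{(n)}\in O(g,k)$. Thus $O(g,k)$ is dense. Intersect over $k$ and over a countable dense set of $g$, and apply Theorem \ref{test}.
\end{proof}

\section{Kuramoto--Sivashinsky and Burgers Equations}
Let $\X=L^2(0,1)$ and $\gamma=7/8$. For \eqref{KS}, take $\A=\partial_x^4$ on $H^4\cap H_0^2$ and $\Lo=\lambda\partial_x^2$. For \eqref{Bu}, take $\A=-\partial_x^2$ on $H^2\cap H_0^1$ and $\Lo=0$. Let $q\in\{4,2\}$ be the order of $\A$. In both cases $\X_\gamma\subset C^1[0,1]\cap H_0^1$, so
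\[
\langle\N(v,w),\varphi\rangle=-\frac12\int_0^1vw\varphi'\,dx
\]
defines a bounded bilinear map into $\Y$. Integration by parts and the Poincar\'e inequality give, for $\varphi\in\X_1$,
\begin{equation}\label{interp}
\|\varphi'\|\le\|\A^{1/2}\varphi\|,\qquad\|\varphi'\|\le\|\varphi\|^{1-1/q}\|\A\varphi\|^{1/q}.
\end{equation}
By the min-max principle, the $k$-th eigenvalue of $\A$ is at least $k^2$.

For $w_0\in\X$ and $g\in L^2(0,\tau;\X)$, the standard energy method gives a solution on all of $[0,\tau]$. It lies in $L^2(0,\tau;\X_{1/2})$ and satisfies the energy identity; see \cite[Chapter III]{temam} for the method.

An elementary approximation will be used twice. Suppose $|f|\le1$ and $f$ has total variation at most $N$, where $N\ge1$. Cutting off and mollifying at scale $\delta\in(0,1)$ gives $f^\delta\in C_c^\infty(0,1)$ with
\begin{equation}\label{moll}
\|f-f^\delta\|\le C\sqrt{N\delta},\qquad\|\A f^\delta\|\le C\delta^{-q}.
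\end{equation}

\subsection{The actuator}
Let $(P_j)_{j\ge1}$ run through the polynomials with rational coefficients and $|P|\le1$ on $[0,1]$, listing each infinitely often. Insert zeros as needed so that $|P_j'|\le j$.

The shape is built in layers $l=1,2,\dots$, arranged in consecutive blocks $j=1,2,\dots$. Each layer has a function $G_l$ and a weight $\alpha_l$. With $m=2^j$, block $j$ consists of
\begin{itemize}
\item one layer with $G_l=P_j$ and $\alpha_l=1/(32j^2)$;
\item $2m$ layers with $G_l=\pm\cos k\pi x$, $1\le k\le m$, and $\alpha_l=1/(32m^2)$.
\end{itemize}
For $l$ in block $j$, put $\vartheta_l=2^{-j^2}$. Define
\[
\delta_1=1,\qquad\delta_{l+1}=\vartheta_l^4\delta_l,\qquad
a_l=\Big(1-4\sum_{i>l}\alpha_i-2\alpha_l(1+G_l)\Big)^{1/2}.
\]
Since $\sum_l\alpha_l<1/8$, it follows that $1/2\le a_l^2\le a_{l+1}^2\le1$, that $a_l\to1$ uniformly, and that $|a_l'|\le1$.

Start with $\beta_0=0$. Given $\beta_{l-1}$, divide $(0,1)$ into cells of length $\delta_l$. On each cell, let $\beta_l=a_l$ to the left of a switching point and $\beta_l=-a_l$ to its right. Choose that point so that $\beta_l$ and $\beta_{l-1}$ have the same integral over the cell. This is possible because $|\beta_{l-1}|\le a_l$.

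The partitions are nested, so the integral of $\beta_l$ over any fixed cell is eventually constant. Hence $\beta_l$ has a weak-$*$ limit $b^*$, with $|b^*|\le1$. This shape is the same for both equations and for all $\lambda$.

\begin{lemma}\label{layers}
Let $\omega_l=(\vartheta_l^3\delta_l)^{-q}$. Then
\begin{equation}\label{resp}
\N(\beta_l)=-\alpha_lG_l',\qquad\|b^*_\omega-\beta_l\|\le C\vartheta_l\quad\text{for }\omega\in[\omega_l,2\omega_l].
\end{equation}
If $l$ is in block $j\ge2$ and $m=2^j$, then $2^m\le\omega_l\le2^{100mj^2}$. Also $|b^*|=1$ almost everywhere.
\end{lemma}
\begin{proof}
The identity holds because $\beta_l^2=a_l^2$.

The function $b^*-\beta_l$ has mean zero on every cell of length $\delta_{l+1}$. Its primitive $F$ therefore satisfies $|F|\le2\delta_{l+1}$. For $\varphi\in\X$, \eqref{interp} gives
\[
|\langle(b^*-\beta_l)_\omega,\varphi\rangle|=|\langle F,(\varphi_{-\omega})'\rangle|\le2\delta_{l+1}\omega^{1/q}\|\varphi\|\le4\vartheta_l\|\varphi\|.
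\]
The total variation of $\beta_l$ is at most $6/\delta_l$. Apply \eqref{moll} with $\delta=\vartheta_l^2\delta_l$ to obtain
\[
\|(\beta_l)_\omega-\beta_l\|=\|\A(i\omega+\A)^{-1}\beta_l\|\le C\vartheta_l+C\delta^{-q}/\omega\le C\vartheta_l.
\]
This proves \eqref{resp}.

Block $j-1$ has more than $m$ layers, and the first $j$ blocks have at most $5m$ layers in total. This gives the bounds on $\omega_l$. Finally, $\|b^*\|\ge\|b^*_{\omega_l}\|\ge\|a_l\|-C\vartheta_l$, which tends to $1$. Together with $|b^*|\le1$, this proves the last claim.
\end{proof}

Let $K_{ad}$ be the closed unit ball of $L^\infty(0,1)$ with the weak-$*$ topology. It is compact, and the norm of $\Y$ induces the same topology on it.

\begin{proposition}\label{bstar}
For both equations, $b^*$ is universal, and the universal shapes are residual in $K_{ad}$.
\end{proposition}
\begin{proof}
The functions $g=cP'$, with $c>0$ and $P$ in the list, are dense in $\Y$. Take the layers with $G_l=P_j=P$, and put $\kappa=32cj^2$. By Lemma \ref{layers},
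\[
\|\kappa\M(b^*,\omega_l)+g\|_\Y\le Ccj^22^{-j^2},\qquad\kappa\|b^*_{\omega_l}\|^2\le32cj^2.
\]
Since $\log\log\omega_l\ge j\log2-1$, condition \eqref{crit} holds for large $j$. Theorem \ref{test} applies.

For the second claim, let $\D=\{b:\|b\|_\infty<1\}$. Given $b\in\D$ and $G\in C^\infty[0,1]$, choose $s\in(\|b\|_\infty,1)$. For small $\alpha>0$, the function $a=(s^2-2\alpha G)^{1/2}$ satisfies $|b|\le a<1$ on $[0,1]$. The switching construction on cells of length $1/n$ gives $b^{(n)}\in\D$ with $|b^{(n)}|=a$ and $b^{(n)}\to b$ weak-$*$. Then $\N(b^{(n)})=-\alpha G'$, and Theorem \ref{baire} applies.
\end{proof}

\subsection{Local exact controllability}
Fix one of the two equations, and fix $\lambda$. The shape is $b^*$. A \emph{free} solution is a solution with zero force.

\begin{lemma}\label{half}
For every $R$ there are $j_0$ and $C$ with the following property. Let $j\ge j_0$, $m=2^j$, $T=2m^{-3/2}+m^{-22}$ and $2^{-m^2}\le\eta\le2^{-m}$. Let $\bar w$ be a free solution on $[0,T]$ with $\|\bar w\|_C\le R$, and let $\|w_0-\bar w(0)\|\le\eta$. Then some input with $\|u\|_\infty\le2^{Cmj^2}\sqrt\eta$ gives
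\[
\|w(T;w_0,ub^*)-\bar w(T)\|\le\eta/2.
\]
\end{lemma}
\begin{proof}
Constants depend only on $R$ and the equation. The symbol $o(\eta)$ denotes a quantity whose norm divided by $\eta$ tends to zero as $j\to\infty$, uniformly in the data. Put
\[
z_0=w_0-\bar w(0),\qquad\bar\Lo(t)=\Lo+2\N(\bar w(t),\cdot).
\]
For large $j$ and $f\in C([0,T];\X)$, the linearized equation has a unique solution, and
\begin{equation}\label{lin}
z=f-\So(\bar\Lo z)\quad\Longrightarrow\quad\|z-f\|_C\le CT^{1-\gamma}\|f\|_C.
\end{equation}
Let $h=m^{-3/2}$, $\ell=m^{-23}$ and $t_*=h+m\ell$, so that $T=t_*+h$. The input will vanish outside $[h,t_*]$. Divide this interval into slots $[t_k,t_k+\ell]$, $1\le k\le m$.

\emph{Step 1: the part to be cancelled.} Let $s_k=\sqrt2\sin k\pi x$ and $c_k=\langle e^{-h\A}z_0,s_k\rangle$. Then $\sum c_k^2\le\eta^2$. By \eqref{interp},
\begin{equation}\label{tail}
\Big\|e^{-h\A}z_0-\sum_{k\le m}c_ks_k\Big\|\le m^{-1}\|\A^{1/2}e^{-h\A}z_0\|\le m^{-1/4}\eta.
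\end{equation}
For each $k\le m$, choose the layer $l(k)$ of block $j$ with $G_{l(k)}=\pm\cos k\pi x$, where the sign is that of $c_k$. By \eqref{resp}, $\N(\beta_{l(k)})=\pm\rho_ks_k$, with $\rho_k=k\pi/(32\sqrt2\,m^2)$.

\emph{Step 2: the final waiting period.} Let $\Phi$ be the propagator of $\dot z+\A z+\bar\Lo z=0$ from $t_*$ to $T$. Write it as a product of $m^2$ propagators over intervals of length $\sigma=m^{-7/2}$. Each factor differs from $e^{-\sigma\A}$ by $O(\sigma^{1-\gamma})$ in norm. On the complement of the first $m^2$ eigenfunctions, $e^{-\sigma\A}$ has norm at most $e^{-\sqrt m}$. Thus each factor is an operator of rank at most $m^2$ plus an operator of norm at most $1/2$. Telescoping the product gives
\begin{equation}\label{rank}
\Phi=\Phi_0+\Phi_1,\qquad\operatorname{rank}\Phi_0\le m^4,\qquad\|\Phi_1\|\le2^{-m^2}.
\end{equation}

\emph{Step 3: the input.} For an input $u$, let $z_1[u]$ solve \eqref{lin} with $f=\So(ub^*)$. Since $\omega_{l(k)}\ge2^m$, for large $j$ the interval $[\omega_{l(k)},2\omega_{l(k)}]$ contains $m^4+1$ distinct multiples $\nu_{ki}$ of $2\pi/\ell$. Consider the functions
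\[
U_k(t)=\sum_{i=0}^{m^4}\mu_{ki}\sin\nu_{ki}(t-t_k)\ \text{ on slot }k,\qquad U_k=0\ \text{ elsewhere}.
\]
By \eqref{rank}, some nonzero function of this form satisfies $\Phi_0\big(z_1[\dot U_k](t_*)\big)=0$. Rescale it so that $\int U_k^2=|c_k|/\rho_k$. Then
\begin{equation}\label{size}
\int U_k^2\,dt\;\N(\beta_{l(k)})=c_ks_k,\qquad\sum_{k,i}|\mu_{ki}|\le m^C\sqrt\eta.
\end{equation}
The second bound follows from $\int U_k^2=\frac\ell2\sum_i\mu_{ki}^2$. Set
\[
u=\sum_k\dot U_k,\qquad z_1=z_1[u],\qquad y=\sum_kU_k\beta_{l(k)}.
\]
The stated bound on $u$ follows from \eqref{size} and Lemma \ref{layers}.

\emph{Step 4: the first-order term.} For real $\beta\in\X$,
\[
\So(\nu\cos(\nu t)\,b^*)-\sin(\nu t)\beta=\im\big[(e^{i\nu t}-e^{-t\A})(b^*_\nu-\beta)\big].
\]
Each sine in $U_k$ is the difference of two sines, switched on at $t_k$ and at $t_k+\ell$. Hence \eqref{resp} and \eqref{size} give $\|\So(ub^*)-y\|_C\le m^C2^{-j^2}\sqrt\eta$.

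Apply Lemma \ref{osc} from the same switching times. Its second part, applied to $\bar w$, shows that $\bar\Lo(t)\beta_{l(k)}$ satisfies \eqref{hol} with $\Lambda\le C$. Therefore $\|\So(\bar\Lo y)\|_C\le m^C2^{-\theta m}\sqrt\eta$. The difference $z_1-y$ solves \eqref{lin} with $f=\So(ub^*)-y-\So(\bar\Lo y)$, so
\begin{equation}\label{first}
\|z_1-y\|_C\le m^C2^{-j^2}\sqrt\eta,\qquad\|z_1\|_C+\|y\|_C\le m^C\sqrt\eta.
\end{equation}
By the choice of $U_k$, $z_1(T)=\Phi_1z_1(t_*)$. Since $\eta\ge2^{-m^2}$,
\[
\|z_1(T)\|\le2^{-m^2}m^C\sqrt\eta=o(\eta).
\]

\emph{Step 5: the second-order term.} Let $z_2$ solve \eqref{lin} with $f=e^{-t\A}z_0-\So\N(z_1)$. Because $m^C2^{-j^2}\to0$, \eqref{first} gives $\So\N(z_1)=\So\N(y)+o(\eta)$. The slots are disjoint, so $\N(y)=\sum_kU_k^2\N(\beta_{l(k)})$.

By \eqref{moll} with $\delta=m^{-5}$, the bound $\|(1-e^{-\sigma\A})s_k\|\le Cm^{-2}$ holds for $k\le m$ and $\sigma\le m\ell$. With \eqref{size}, this gives for $t\le t_*$
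\[
(\So\N(y))(t)=\sum_kr_k(t)c_ks_k+o(\eta),\qquad0\le r_k\le1,\qquad r_k(t_*)=1.
\]
After $t_*$, the function $\So\N(y)$ evolves under $e^{-(t-t_*)\A}$. The $s_k$ are orthonormal, so $\|f\|_C\le3\eta$ for large $j$. By \eqref{sg} and \eqref{tail},
\[
f(T)=e^{-h\A}\Big(e^{-t_*\A}z_0-\sum_{k\le m}c_ks_k\Big)+o(\eta)=o(\eta).
\]
It follows from \eqref{lin} that $\|z_2\|_C\le4\eta$ and $z_2(T)=o(\eta)$.

Finally, the defect of $\bar w+z_1+z_2$ for the force $ub^*$ is $\So(2\N(z_1,z_2)+\N(z_2))$. Its norm is at most $m^C\eta^{3/2}$, which is $o(\eta)$ because $\eta\le2^{-m}$. Lemma \ref{stab} gives $w(T)-\bar w(T)=o(\eta)$.
\end{proof}

\begin{proposition}\label{local}
For all $R,\tau>0$ there is $\eta_0>0$ with the following property. If $\bar w$ is a free solution on $[0,\tau]$ with $\|\bar w\|_C\le R$, and $\|w_0-\bar w(0)\|\le\eta_0$, then $w(\tau;w_0,ub^*)=\bar w(\tau)$ for some $u$ with $\|u\|_\infty\le1$.
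\end{proposition}
\begin{proof}
Let $N_j=\lceil m^{5/4}\rceil$, where $m=2^j$. For large $j$, $m\le N_j<N_{j+1}\le m^2$. In stage $j$, apply Lemma \ref{half} successively with $\eta=2^{-n}$ for $N_j\le n<N_{j+1}$. This reduces the bound on the error from $2^{-N_j}$ to $2^{-N_{j+1}}$. It takes time at most $9m^{-1/4}$, and the input is bounded by $2^{Cmj^2-N_j/2}$, which tends to zero.

Choose $j_1\ge j_0$ so large that, over the stages $j\ge j_1$, the inputs are bounded by $1$ and the total duration $\tau_*$ is at most $\tau$. Put $\eta_0=2^{-N_{j_1}}$, and set $u=0$ after $\tau_*$. The solution is continuous, so $w(\tau_*)=\bar w(\tau_*)$. By uniqueness, $w=\bar w$ from then on.
\end{proof}

\section{Worst Initial Condition}
The setting of Section V is kept. In this section the initial condition ranges over all of $L^2(0,1)$.

\begin{lemma}\label{back}
Let $T>0$.
\begin{enumerate}
\item[a.] The states $w(T;w_0,0)$, $w_0\in\X$, form a bounded set.
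\item[b.] Let $R,\epsilon>0$ and $w_1\in C_c^\infty(0,1)$. There is a smooth force $g$ for which the solutions $w(\cdot;w_0,g)$ with $\|w_0\|\le R$ are uniformly bounded on $[0,T]$ and satisfy $\|w(T)-w_1\|\le\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
There is $C_1\ge0$ such that $\langle(\A+\Lo)v,v\rangle\ge\|v'\|^2-C_1\|v\|^2$. Let $\chi$ be a smooth cutoff, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. For large $M$, set
\[
\phi(x)=Mx\,\chi(x/h)\,\chi((1-x)/h),\qquad h=c/M.
\]
Then $\phi'=M$ except on two end intervals of length $h$. On these intervals $|\phi'|\le CM/h$, and the integral of $v^2$ is at most $h^2\|v'\|^2$ for $v\in H_0^1$. If $c$ is small and fixed, it follows that $\int\phi'v^2\ge M\|v\|^2-\|v'\|^2$. Thus
\begin{equation}\label{coer}
\langle(\A+\Lo)v,v\rangle+\frac s2\int\phi'v^2\ge\Big(\frac{sM}2-C_1\Big)\|v\|^2,\qquad0\le s\le1.
\end{equation}
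Suppose $w$ and a smooth function $y$ solve the equation with forces $g$ and $\tilde g$. Then $v=w-y$ satisfies
\begin{equation}\label{en}
\frac12\frac{d}{dt}\|v\|^2+\langle(\A+\Lo)v,v\rangle+\frac12\int y_xv^2=\langle g-\tilde g,v\rangle.
\end{equation}

a) Take $g=0$ and $y=\phi$, so that $\|\tilde g\|\le CM^5$. For large $M$, \eqref{coer} and \eqref{en} give
\[
\|w(t)\|\le e^{-Mt/4}\|w_0\|+C_2M^4.
\]
For large $R$, choose $M=(R/(4C_2))^{1/4}$. A state of norm at most $R$ then has norm at most $R/2$ after time $CR^{-1/4}$. Sum these times over the radii $2^iR$. Every free solution enters the ball of radius $R$ before time $C'R^{-1/4}$, which is less than $T$ for large $R$. Up to time $T$, its norm then grows by a factor at most $e^{C_1T}$.

b) Let $y=\sin(\pi t/T)\phi+(t/T)w_1$, and let $g$ be the force for which $y$ is a solution. By \eqref{coer} and \eqref{en},
\[
\|w(t)-y(t)\|\le R\exp\Big((C_1+\|w_1'\|_\infty)t-\frac M2\int_0^t\sin\frac{\pi s}T\,ds\Big).
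\]
Since $y(T)=w_1$, it suffices to take $M$ large.
\end{proof}

\begin{theorem}\label{main}
Consider \eqref{KS} with any $\lambda\in\R$, or \eqref{Bu}, with the shape $b^*$. Let $\tau>0$.
\begin{enumerate}
\item[a.] For all $w_1\in L^2(0,1)$ and $\epsilon>0$, there is one input $u\in C_c^\infty(0,\tau)$ such that
\[
\sup_{w_0\in L^2(0,1)}\|w(\tau;w_0,ub^*)-w_1\|\le\epsilon.
\]
\item[b.] There is $C$, depending only on the equation and $\tau$, such that for all $w_0,\bar w_0\in L^2(0,1)$ some input with $\|u\|_\infty\le C$ gives
\[
w(\tau;w_0,ub^*)=w(\tau;\bar w_0,0).
\]
\end{enumerate}
Part a also holds for every shape in a residual subset of $K_{ad}$ that does not depend on $\lambda$ or $\tau$.
\end{theorem}
\begin{proof}
a) It may be assumed that $w_1\in C_c^\infty(0,1)$. Use zero input on $[0,\tau/2]$. By Lemma \ref{back}a, all states then lie in one ball. On $[\tau/2,\tau]$, reproduce the force given by Lemma \ref{back}b. This uses only universality, which does not depend on $\lambda$ or $\tau$. Proposition \ref{bstar} therefore gives both part a and the last assertion.

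b) By Lemma \ref{back}a and the energy estimate, all free solutions are bounded by some $R$ on $[\tau/3,\tau]$. The integral equation then shows that their values at $2\tau/3$ are bounded in $\X_\theta$, and so form a relatively compact subset of $\X$.

Take $\eta_0$ from Proposition \ref{local}, for this $R$ and the time $\tau/3$. Cover that subset by finitely many balls of radius $\eta_0/2$. For each center, part a provides an input on $[0,2\tau/3]$ that brings every initial state within $\eta_0/2$ of it. Use the input belonging to a ball that contains $w(2\tau/3;\bar w_0,0)$, and finish with Proposition \ref{local}.
\end{proof}

Consequently, the design of one actuator for null control against all initial conditions has a solution with finite cost.

\begin{corollary}\label{design}
For either equation, every $\lambda$ and every $\tau>0$, the cost
\[
J(b)=\sup_{w_0\in L^2(0,1)}\ \inf\Big\{\int_0^\tau u^2\,dt:\ w(\tau;w_0,ub)=0\Big\}
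\]
attains a finite minimum on $K_{ad}$.
\end{corollary}
\begin{proof}
Theorem \ref{main}b gives $J(b^*)<\infty$. The rest is a compactness argument of the kind used in \cite{em}. Fix $w_0$. Suppose that $b^{(n)}\to b$ in $K_{ad}$, that $u_n\rightharpoonup u$ in $L^2(0,\tau)$, and that $w(\tau;w_0,u_nb^{(n)})=0$. Then $u_nb^{(n)}\rightharpoonup ub$ in $L^2(0,\tau;\X)$. The operator $\So$ is compact from this space into $C([0,\tau];\X)$, so Lemma \ref{stab} gives $w(\tau;w_0,ub)=0$. The infimum is therefore lower semicontinuous in $b$. Hence so is $J$, and $K_{ad}$ is compact.
\end{proof}

\section{Navier--Stokes Equations}
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded open set, and let $\nu>0$. Consider
\begin{equation}\label{NS}
w_t-\nu\Delta w+(w\cdot\nabla)w+\nabla p=b(x)u(t),\qquad\dv w=0,\qquad w|_{\partial\Omega}=0.
\end{equation}
The substitution $w(t)=\nu\tilde w(\nu t)$ leaves $b$ unchanged, so assume $\nu=1$.

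Let $H$ and $V$ be the closures, in $L^2$ and $H^1$, of the divergence-free fields in $C_c^\infty(\Omega)$. Let $\A$ be the Stokes operator, whose form domain is $V$. Take $\X=[H,V]_{3/4}$ and $\gamma=7/8$, so that $\Y=V^*$. Since $V\subset L^6$, interpolation gives $\X\subset L^4$. Thus $\N(w)=\dv(w\otimes w)$ satisfies the assumptions of Section III. Solutions in the sense of that section belong to $C([0,\tau];L^4)\cap L^2(0,\tau;V)$.

\begin{theorem}\label{ns}
For every nonempty open $\Om\subset\Omega$, there is $b\in H$, vanishing outside $\Om$, with the following properties.
\begin{enumerate}
\item[a.] If $\Om=\Omega$, then $b$ is universal. In particular, for all $\nu,\tau,\epsilon>0$, $w_0\in V$ and $w_1\in H$, there is $u\in C_c^\infty(0,\tau)$ for which the solution of \eqref{NS} exists on $[0,\tau]$ and satisfies $\|w(\tau)-w_1\|_{L^2}\le\epsilon$.
\item[b.] Suppose that $\Omega$ is Lipschitz, and that $\Om$ is connected and contains the intersection of $\Omega$ with a ball centered on $\partial\Omega$. Then $b$ reproduces every force in $C([0,\tau];L^2(\Om))$, for every $\tau>0$.
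\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Sigma$ be the space of smooth symmetric matrix fields with compact support in $\Om$. Matrices carry the Frobenius norm. Let $\F$ be the closure of $\dv\Sigma$ in $V^*$. Let $\D$ consist of the divergence-free fields $b\in C_c^\infty(\Om)$ for which some $Q\in\Sigma$ satisfies
\begin{equation}\label{sub}
\N(b)=\dv Q\ \text{ in }V^*,\qquad\|b\|_{L^2}^2+18\|Q\|_{L^1}<1.
\end{equation}
This set contains zero. Its closure in $V^*$ consists of elements of $H$ that vanish outside $\Om$. Condition \eqref{rich} will be verified for $b\in\D$ and $g=\dv G$, $G\in\Sigma$.

\emph{Amplitudes.} For small $\alpha>0$, put $S=-Q-\alpha G$. Choose $\chi\in C_c^\infty(\Om)$ with $0\le\chi\le1$ and $\chi=1$ on the support of $S$. Set
\[
\sigma=\chi\,(|S|^2+\alpha^2)^{1/4},\qquad s=S\,(|S|^2+\alpha^2)^{-1/2}.
\]
Let $\xi$ range over the $d^2$ vectors $e_i$ and $(e_i\pm e_k)/\sqrt2$, $i<k$. Give them the amplitudes $a_\xi=\sigma\sqrt{1+s_{ii}}$ and $a_\xi=\sigma\sqrt{1\pm s_{ik}}$, respectively. These are smooth because $|s|<1$, and
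\begin{equation}\label{dec}
\sum_\xi a_\xi^2\,\xi\otimes\xi=d\,\sigma^2I+S,\qquad\sum_\xi\int a_\xi^2\le18\big(\|S\|_{L^1}+\alpha|\Om|\big).
\end{equation}

\emph{Oscillations.} For each $\xi$, choose a unit vector $\zeta\perp\xi$, so that no two of these vectors $\zeta$ are parallel. Choose a smooth $1$-periodic function $\psi$ with
\[
\int_0^1\psi=0,\qquad\int_0^1\psi^2=1,\qquad\int_0^1|\psi|\le\eta,
\]
where $\eta\in(0,1)$ is fixed below. There are periodic functions $\Psi,\Theta$ with $\Psi'=\psi$ and $\Theta''=\psi^2-1$. Define
\[
b^{(n)}=b+\sum_\xi\dv\Big(n^{-1}a_\xi\Psi(n\zeta\cdot x)(\xi\otimes\zeta-\zeta\otimes\xi)\Big)=b+\sum_\xi p_\xi+O(1/n),
\]
where $p_\xi=a_\xi\psi(n\zeta\cdot x)\xi$ and the remainder is uniform in $x$. The matrices are skew, so $b^{(n)}$ is divergence-free. Also $b^{(n)}\rightharpoonup b$ in $H$, and hence $b^{(n)}\to b$ in $V^*$.

\emph{The new stress.} Let $f_\xi=n^{-2}a_\xi^2\Theta(n\zeta\cdot x)$, and set
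\[
T_\xi=(\partial_\zeta^2f_\xi)\,\xi\otimes\xi-(\partial_\xi\partial_\zeta f_\xi)(\xi\otimes\zeta+\zeta\otimes\xi)+(\partial_\xi^2f_\xi)\,\zeta\otimes\zeta.
\]
Then $\dv T_\xi=0$ and $T_\xi=p_\xi\otimes p_\xi-a_\xi^2\,\xi\otimes\xi+O(1/n)$. Gradients vanish in $V^*$, so
\[
Q_n=b^{(n)}\otimes b^{(n)}-b\otimes b+Q-d\,\sigma^2I-\sum_\xi T_\xi
\]
belongs to $\Sigma$ and satisfies $\N(b^{(n)})=\dv Q_n$. By \eqref{dec},
\[
Q_n=-\alpha G+E_n+O(1/n),\qquad E_n=\sum_\xi(b\otimes p_\xi+p_\xi\otimes b)+\sum_{\xi\ne\xi'}p_\xi\otimes p_{\xi'}.
\]
For nonparallel $\zeta,\zeta'$, a product of periodic functions of $n\zeta\cdot x$ and $n\zeta'\cdot x$ converges weak-$*$ to the product of their means. Therefore $E_n\rightharpoonup0$ in $L^2$, and $\limsup\|E_n\|_{L^1}\le C\eta$ with $C$ independent of $\psi$. Likewise, $\|b^{(n)}\|_{L^2}^2\to\|b\|_{L^2}^2+\sum_\xi\int a_\xi^2$. It follows that $\alpha^{-1}\N(b^{(n)})\rightharpoonup-g$ in $V^*$, and
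\[
\limsup_n\big(\|b^{(n)}\|_{L^2}^2+18\|Q_n\|_{L^1}\big)\le\|b\|_{L^2}^2+18\|Q\|_{L^1}+18\alpha\big(2\|G\|_{L^1}+|\Om|\big)+18C\eta.
\]
Choose first $\alpha$ and then $\eta$ so small that the right side is less than $1$. Then $b^{(n)}\in\D$ for large $n$. Theorem \ref{baire} now provides an $\F$-universal shape.

\emph{The space $\F$.} Let $\varphi\in V$ annihilate $\F$. Its symmetric gradient vanishes on $\Om$. If $\Om=\Omega$, then Korn's identity on $H_0^1$ gives $\varphi=0$. Thus $\F=V^*$, and Corollary \ref{ac} completes part a.

In part b, $\varphi$ is an infinitesimal rigid motion on $\Om$, with zero trace on a piece of $\partial\Omega$. A nonzero such motion vanishes at most on an affine set of dimension $d-2$. Hence $\varphi=0$ on $\Om$, and the Hahn--Banach theorem gives $L^2(\Om)\subset\F$.
\end{proof}

Part b transfers approximate controllability results for localized forces to one scalar input. For example, for $d=3$ the preprint \cite[Theorem 2]{walls} obtains approximate controllability from initial states in $V$, with strong solutions and smooth localized forces. Under its hypotheses, the same conclusion then holds for one actuator supported near a point of the wall. No statement proved above depends on that preprint.

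\section{Conclusion}
For the equations considered, one suitably shaped actuator approximates the effect of any continuous distributed force on the final state. For the KS and Burgers equations on an interval, an explicit shape also gives global exact controllability to trajectories in any time, even where no single actuator stabilizes the linearization. For the Navier--Stokes equations, only approximate controllability was obtained.

The construction uses structure at arbitrarily fine scales, and the inputs in the global step can be very large. It remains open here whether a smooth shape can be universal, and how the minimal cost in Corollary \ref{design} depends on $\lambda$ and $\tau$.

\end{document}
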